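# Thermodynamic Limit of First Passage Time and Jump Statistics in Quantum Markov Lattice Systems with Noisy Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quantum jumps of a translation invariant, finite range Lindblad dynamics on $\mathbb Z^D$ with finite dimensional sites. Nothing further is assumed about the bulk. For cubes whose boundary is exposed to noise of any fixed positive strength, we prove: (i) that the largest eigenvalue of the tilted generator, per site, converges for every counting field to a limit which is independent of the boundary and obeys a Gibbs variational principle. When the finite systems are also irreducible and the long time limit is taken first, we prove: (ii) a large deviation principle for all local observables of the jump record; and (iii) the exact limiting exponents of both tails of the first passage times (FPTs) of counting observables, apart from at most one point of the left tail. We also obtain: (iv) inverse thermodynamic uncertainty relations for FPTs, computed on one small cube and valid at every threshold, whose exponents approach the exact ones; and (v) the identification of the records of zero relative entropy with those emitted by translation invariant stationary states of the infinite system. The limiting free energy therefore has a first-order transition at zero field if and only if two such states have different jump rates.

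## 1 Introduction and Summary of Results

The thermodynamics of trajectories treats the jump record of an open system as a configuration in space and time [1, 2]. The largest eigenvalue $\theta_\Lambda(s)$ of the tilted generator serves as a free energy, and singularities that develop as the volume $\Lambda$ grows are called dynamical phase transitions. First passage times (FPTs) describe the same fluctuations with the number of jumps held fixed [3].

For a fixed finite system the theory is rigorous. Bakewell-Smith, Girotti, Guţă and Garrahan [4] proved a large deviation principle (LDP) for the FPTs of classical and quantum counting observables. They also bounded the probabilities of FPT fluctuations from above, extending the inverse thermodynamic uncertainty relations (iTURs) of [5, 6]; see [7] for a recent development. These results do not say what happens when the system grows. For example, the exponent in the two-sided bound of [4] is proportional to the gap of the jump chain, which is $O(1/|\Lambda|)$ even for independent classical spins.

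Dynamical phase transitions require exactly this limit. For interacting quantum systems it has been studied by mean-field approximations and numerics [8–11], reviewed in [12], and connected with metastability in finite systems [13]. As far as we know, it has not been shown in general that $\theta_\Lambda(s)/|\Lambda|$ converges, or what its singularities say about the infinite system.

The closest rigorous results are classical. Lebowitz, Maes and Speer [14] treated probabilistic cellular automata as space-time Gibbs measures. Dai Pra [15] proved a space-time LDP for spin-flip systems with strictly positive rates, and related the zeros of its rate function to stationary measures. In these settings the probability of a trajectory is a product of positive local weights. A quantum jump record has no such formula. Moreover, a classical interaction across a surface can be removed by forbidding some jumps, whereas a coherent one cannot. For quantum records, process level LDPs are known in the time direction for a fixed finite system [16, 17].

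In this paper we take the limit for every translation invariant, finite range generator. We only ask that the boundary be exposed to some noise, however weak. Write $N(t)$ for the number of counted jumps in a cube $\Lambda$, and $T(k)$ for the time at which it reaches $k$. The results are as follows.

(i) With a noisy boundary, the free energy has a limit (Theorem 1),
$$\theta(s)=\lim_{\Lambda}\frac{\theta_\Lambda(s)}{|\Lambda|}=\max_Q\{s\,j(Q)-h(Q)\}.$$
Here $Q$ runs over space-time stationary laws of the record, $j(Q)$ is the jump rate per site, and $h(Q)$ is a specific relative entropy.

(ii) If the finite systems are also irreducible, and $t\to\infty$ before $\Lambda$ grows, every finite family of local observables of the record satisfies an LDP governed by $h$ (Theorem 2).

(iii) Under the same assumptions, the tails of $T(k)/k$ at $w/|\Lambda|$ decay in $k$ with limiting exponent $\sup\{s-w\theta(s)\}$ (Theorem 3). The supremum is over $s\le0$ for the right tail and over $s\ge0$ for the left tail, where at most one $w$ is excluded.

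(iv) A computation on one small cube gives an iTUR in all larger volumes, at every threshold, with or without boundary noise. Its exponent approaches that in (iii) as the small cube grows (Theorem 4).

(v) One has $h(Q)=0$ exactly when $Q$ is emitted by a translation invariant stationary state (Theorem 5). At any $s$, a kink of $\theta$ is equivalent to the coexistence of ergodic maximisers with different rates. At $s=0$ it is equivalent to the coexistence of translation invariant stationary states with different rates (Corollary 6).

The new ingredient is a comparison in space. Whatever a region is coupled to, its record is dominated, at surface cost, by that of the isolated region with a noisy boundary (Lemma 7). This gives upper decoupling in the sense of Pfister [18], a property used in the time direction for repeated measurements in [19]. The passage from decoupling to a variational principle follows the classical entropy method [18, 20].

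Section 2.1 fixes the setting, Section 2.2 states the theorems and Section 2.3 gives three examples. Section 3 lists what remains open. All proofs are in the Appendices.

## 2 Thermodynamic Limit for FPTs and Jump Records of Lattice Systems

### 2.1 Preliminaries and Notation

**Dynamics.** A finite set $U\subset\mathbb Z^D$ has the algebra $\mathcal A_U=M_d(\mathbb C)^{\otimes U}$. Distances are taken in the maximum norm. Let $\mathfrak E$ be a finite set of types. A type $i$ has a support $X_i\ni0$, with diameter at most $r$ and at most $q$ sites, and operators $H_i=H_i^*$ and $L_i$ in $\mathcal A_{X_i}$. We choose the unit of time so that their norms are at most $1$.

A *channel* $z=(i,x)$ is the translate of type $i$ by $x\in\mathbb Z^D$. Its generator is
$$\mathcal L_z(a)=G_z^*a+aG_z+\mathcal J_z(a),\qquad \mathcal J_z(a)=L_z^*aL_z,\qquad G_z=-\mathrm iH_z-\tfrac12L_z^*L_z .\tag{1}$$
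Let $Z(U)$ be the set of channels with $X_z\subset U$, and let $\partial U$ be the set of channels whose support meets both $U$ and its complement. Put $\mathcal L_U=\sum_{z\in Z(U)}\mathcal L_z$. Classical particle systems are the case where $H_i=0$ and each $L_i$ is a multiple of a matrix unit.

**Boundary conditions.** Let $\mathfrak B$ be either $M_d(\mathbb C)$ or the diagonal matrices, chosen so that $H_i,L_i\in\mathfrak B^{\otimes X_i}$ whenever $|X_i|>1$. The first choice is always allowed. For $z\in\partial U$, let $\mathcal D_z$ be the average of the conjugations by the generalised Pauli unitaries in $\mathfrak B^{\otimes(X_z\cap U)}$. This is complete depolarisation, or complete dephasing, of $X_z\cap U$. Set
$$\mathcal N_U=\sum_{z\in\partial U}(\mathcal D_z-\mathrm{id}).$$

A *boundary condition* for $U$ is a generator on $\mathcal A_U\otimes\mathcal A_{\rm env}$ of the form
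$$\mathcal G=\mathcal L_U+\eta\,\mathcal N_U+\sum_{z\in\partial U}\mathcal K_z+\mathcal L_{\rm env},\qquad\eta\ge0 .\tag{2}$$
The environment is any finite dimensional system with any Lindblad generator $\mathcal L_{\rm env}$. Each $\mathcal K_z$ has the form (1), with Hamiltonian and jump operator of norm at most $1$ in $\mathfrak B^{\otimes(X_z\cap U)}\otimes\mathcal A_{\rm env}$.

We work in the cubes $\Lambda=\Lambda_n=\{0,\dots,n-1\}^D$. The number $\eta$ is fixed, while the other boundary data may depend on $n$. Free boundaries are included. So is the torus of side $n+r$, with the sites outside $\Lambda$ as environment.

**Records.** Fix a set $\mathfrak A\subset\mathfrak E$ of counted types. The channels of $Z(U)$ with type in $\mathfrak A$ are *recorded*. Let $\mathcal J_U$ be the sum of their jump maps, and put $\mathcal G_\infty=\mathcal G-\mathcal J_U$. The record $((z_1,t_1),\dots,(z_p,t_p))$ on $[0,t]$ has probability density
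$$\mathrm{tr}\big[\rho\,e^{t_1\mathcal G_\infty}\mathcal J_{z_1}e^{(t_2-t_1)\mathcal G_\infty}\cdots\mathcal J_{z_p}e^{(t-t_p)\mathcal G_\infty}(\mathbf 1)\big].\tag{3}$$
We denote this law by $\mathbb P_\rho$, and by $\mathbb P$ when $\rho$ is maximally mixed.

For $U=\Lambda$, let $N(t)$ be the number of recorded clicks and $T(k)=\inf\{t:N(t)\ge k\}$. The largest real eigenvalue of $\mathcal G_s=\mathcal G+(e^s-1)\mathcal J_\Lambda$ is
$$\theta_\Lambda(s)=\lim_{t\to\infty}\frac1t\log\sup_\rho\mathbb E_\rho\, e^{sN(t)},$$
because the supremum equals $\|e^{t\mathcal G_s}(\mathbf 1)\|=\|e^{t\mathcal G_s}\|$. We write $V=|\Lambda|t$. The *joint limit* means $n,t\to\infty$ at arbitrary relative speed.

**Hypothesis 1 (Noisy Boundary).** *Either $\eta>0$, or there is $\eta_0>0$ such that $\mathcal L_\Lambda-\mathcal J_\Lambda-\eta_0\mathcal N_\Lambda$ generates a completely positive semigroup for all large $n$.*

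In the first case we put $\eta_0=0$. The second case says that the bulk already supplies the noise. It holds, for instance, for nearest neighbour models with uncounted on-site depolarisation. For these models, free and periodic boundaries need no modification.

**Hypothesis 2 (Irreducibility).** *For all large $n$, the generator $\mathcal G$ is irreducible.*

This is the standing assumption of [4]. It implies that $e^{\mathcal G_*}(\rho)$ is strictly positive for every state $\rho$ [21, Proposition 7.5].

**Stationary records.** Let $\mathcal S$ be the set of laws of locally finite click configurations on $\mathfrak A\times\mathbb Z^D\times\mathbb R$ which are invariant under $\mathbb Z^D\times\mathbb R$ and have a finite mean number $j(Q)$ of clicks per site and unit time. The restriction of $Q$ to the recorded channels of $\Lambda$ and to $[0,t]$ is $Q_{\Lambda,t}$. Relative entropy is denoted by $\mathrm{Ent}(\cdot|\cdot)$.

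For a set $W$ of pairs (channel, time), let $|W|$ be its total length and $N(W)$ the number of clicks in it. A *local observable* is a measurable function $F$ of the clicks in a bounded set $W$, with $|F|\le C(1+N(W))$. Local currents and multi-time correlations with bounded values are examples. We give $\mathcal S$ the weakest topology that makes all the expectations $Q(F)$ continuous. The empirical average of $F$ over the record $\xi$ on $[0,t]$ is
$$R(F)=\frac1V\sum_{x\in\Lambda}\int_0^tF\big(\xi-(x,u)\big)\,du .$$

### 2.2 Results on Lattice Systems

#### 2.2.1 Free Energy and Variational Principle

**Theorem 1 (Thermodynamic Limit).** *Assume Hypothesis 1.*

1. *For every $Q\in\mathcal S$, the joint limit*
$$h(Q)=\lim V^{-1}\,\mathrm{Ent}(Q_{\Lambda,t}|\mathbb P)\in[0,\infty]$$
*exists. It depends neither on $\eta$ nor on the other boundary data. The function $h$ is affine and has compact level sets.*

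2. *For every local observable $F$ and every $s\in\mathbb R$, in the joint limit,*
$$\lim V^{-1}\log\sup_\rho\mathbb E_\rho\,e^{VR(F)}=\max_{Q\in\mathcal S}\{Q(F)-h(Q)\},$$
$$\lim V^{-1}\log\sup_\rho\mathbb E_\rho\,e^{sN(t)}=\max_{Q\in\mathcal S}\{s\,j(Q)-h(Q)\}=:\theta(s).$$
*In particular, $\theta_\Lambda(s)/|\Lambda|\to\theta(s)$.*

*Without Hypothesis 1, the upper limits in part 2 are at most the stated maxima.*

Thus $h$ and $\theta$ are properties of the bulk dynamics, and we use them as such from now on. Appendix B contains the proof.

#### 2.2.2 Large Deviation Principle for Records and FPTs

For a finite family $F=(F_1,\dots,F_m)$ of local observables, define
$$I_F(v)=\inf\{h(Q):Q(F)=v\},\qquad I(j)=\inf\{h(Q):j(Q)=j\}.$$

**Theorem 2 (LDP for Local Observables).** *For all boundary conditions and every closed $K\subset\mathbb R^m$, in the joint limit,*
$$\limsup V^{-1}\log\sup_\rho\mathbb P_\rho\big(R(F)\in K\big)\le-\inf_KI_F .$$
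*Under Hypotheses 1 and 2, for every open $O\subset\mathbb R^m$,*
$$\liminf_{n\to\infty}\,\liminf_{t\to\infty}\,V^{-1}\log\inf_\rho\mathbb P_\rho\big(R(F)\in O\big)\ge-\inf_OI_F .$$
*Both statements also hold for $N(t)/V$, with rate function $I$.*

**Theorem 3 (FPTs in the Thermodynamic Limit).** *Assume Hypotheses 1 and 2. For arbitrary initial states and every $w>0$,*
$$\lim_{n\to\infty}\lim_{k\to\infty}-\frac1k\log\mathbb P_\rho\Big(\frac{T(k)}k\ge\frac w{|\Lambda|}\Big)=\sup_{s\le0}\{s-w\theta(s)\}.$$
*If $1/w\ne\lim_{s\to\infty}\theta(s)/s$, then also*
$$\lim_{n\to\infty}\lim_{k\to\infty}-\frac1k\log\mathbb P_\rho\Big(\frac{T(k)}k\le\frac w{|\Lambda|}\Big)=\sup_{s\ge0}\{s-w\theta(s)\}.$$
*The inner limits may be read as either upper or lower limits.*

Both theorems are proved in Appendix C.

#### 2.2.3 Asymptotically Exact Concentration Bounds

Let $B=\Lambda_\ell$. We call translates of $B$ *separated* if they lie at distance greater than $r$ from each other and from the complement of $\Lambda$. Put
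$$\kappa=5d^{2q},\qquad\kappa_s=\kappa\max(1,e^s),\qquad M_B(s,t)=\big\|e^{t(\mathcal L_B+(e^s-1)\mathcal J_B+\kappa_s\mathcal N_B)}(\mathbf 1)\big\| .$$

**Theorem 4 (iTUR from One Cube).** *Take $m$ separated translates of $B$, and let $m_0$ be the number of channels of $Z(\Lambda)$ contained in none of them. For every boundary condition, state $\rho$, threshold $k$ and time $t$, the quantity*
$$e^{-sk+\kappa_sm_0t}\,M_B(s,t)^m\tag{4}$$
*is an upper bound on $\mathbb P_\rho(T(k)\ge t)$ if $s\le0$, and on $\mathbb P_\rho(T(k)\le t)$ if $s\ge0$.*

*Let $t=kw/|\Lambda|$ and take $m$ maximal. If $\ell$, $n/\ell$ and $k/|\Lambda|$ tend to infinity with $s$ and $w$ fixed, then (4) equals $\exp\{-k(s-w\theta(s)+o(1))\}$.*

These bounds involve no spectral gap and no stationary state. By Theorem 3, their limiting exponents, optimised over $s$, cannot be improved under Hypotheses 1 and 2. The proof is in Appendix C.

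#### 2.2.4 Dynamical Phases and Stationary States

As $U\uparrow\mathbb Z^D$, the semigroups $e^{u\mathcal L_U}$ converge strongly to a semigroup $\mathcal T_u$ on the quasi-local algebra [22]. A state $\omega$ is *stationary* if $\omega\circ\mathcal T_u=\omega$ for all $u\ge0$. Appendix D shows that the record laws started from $\omega$ converge as well. We call the limit $\mathsf P_\omega$. If $\omega$ is stationary and translation invariant, then $\mathsf P_\omega$ defines an element of $\mathcal S$, with
$$j(\mathsf P_\omega)=\sum_{i\in\mathfrak A}\omega(L_i^*L_i).$$
Let $j_-$ and $j_+$ be the smallest and largest values of this rate over all such $\omega$.

**Theorem 5 (Records of Zero Entropy).** *A law $Q\in\mathcal S$ has $h(Q)=0$ if and only if $Q=\mathsf P_\omega$ for a translation invariant stationary state $\omega$.*

**Corollary 6 (First-Order Transitions).** *For every $s$, the rates $j(Q)$ of the maximisers of $sj-h$ fill the interval $[\theta'(s-),\theta'(s+)]$, and both endpoints are attained by ergodic maximisers. Moreover,*
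$$\theta'(0-)=j_-,\qquad\theta'(0+)=j_+ .$$
*The two suprema in Theorem 3 vanish simultaneously exactly when $j_-\le1/w\le j_+$.*

Appendix D proves both statements.

### 2.3 Examples

#### 2.3.1 Dissipative Quantum Ising Model

Consider the model of [8] in any dimension. It has a transverse field $\Omega\sigma^x$ with $\Omega\neq0$, nearest neighbour $\sigma^z\sigma^z$ couplings, and counted emissions $\sqrt\gamma\,\sigma^-$ with $\gamma>0$. The couplings are diagonal, so Hypothesis 1 holds once the spins on a free boundary dephase at any fixed positive rate.

For Hypothesis 2, take a nonzero subspace invariant under all $\sigma_x^-$ and under $G=\sum_zG_z$. Repeated lowering shows that it contains the all-down vector. Applying $G^{|\Lambda|}$ to this vector gives a nonzero all-up component. Lowering the result in all possible ways spans the whole space, so the generator is irreducible.

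All our results therefore apply. In particular, $\theta$ has a kink at $0$ if and only if the infinite system has translation invariant stationary states with different magnetisations. We do not decide for which parameters this happens.

#### 2.3.2 Open Quantum East Model

Let $\pi$ be the faithful stationary state of one spin with Hamiltonian $\Omega\sigma^x$ and jump operator $\sqrt\gamma\,\sigma^-$. Let $p$ be a rank one eigenprojection of $\pi$. Following [23, 9], take
$$H_x=\Omega\,p_{x-1}\sigma^x_x,\qquad L_x=\sqrt\gamma\,p_{x-1}\sigma_x^- .$$
Every local term preserves both product states $\pi^{\otimes\mathbb Z}$ and $(\mathbf 1-p)^{\otimes\mathbb Z}$. The first emits at a positive rate and the second is dark. Hence $j_-=0<j_+$, so $\theta$ vanishes for $s\le0$ and has a first-order transition at $s=0$.

#### 2.3.3 Hypothesis 1 Cannot Be Dropped

Take the totally asymmetric exclusion process, $L_x=\sigma^-_x\sigma^+_{x+1}$, with free boundaries and $\eta=0$. Every click moves a particle to the right. Thus $N(t)\le n^2$ and $\theta_\Lambda\equiv0$. In the infinite system the maximally mixed state is stationary with rate $1/4$, so $\theta(s)\ge s/4$. For $s>0$, the inequality in the last sentence of Theorem 1 is therefore strict.

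## 3 Conclusions

For finite range, translation invariant dynamics with a noisy boundary, quantum jump trajectories have a free energy, an affine entropy and a variational principle. First-order transitions correspond to the coexistence of ergodic phases. For irreducible finite systems the same free energy gives the FPT exponents, and these are approached by iTURs that hold at finite thresholds.

Three questions remain open. Our lower large deviation bound takes the long time limit first, and we do not treat other orders. When Hypothesis 1 fails we prove only upper bounds; equality can then fail, but it may still hold for models such as the Ising model with spontaneous emission alone. Finally, currents are covered by Theorems 1 and 2, but our FPT results concern counts only.

## Appendix A Comparison of Boundary Conditions

In the Appendices, $C$ denotes constants that may depend on the bulk generator, $\eta$, $\eta_0$ and the observables considered. They do not depend on volumes, times or the other boundary data.

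We use the formula $\mathrm{Ent}(Q|P)=\sup_f\{Q(f)-\log P(e^f)\}$, and call the resulting bound on $Q(f)$ the entropy inequality. We also use that relative entropy is convex, decreases under taking marginals, and is superadditive with respect to a product reference measure.

Every channel has conditional intensity at most $\|L_z\|^2\le1$. Hence
$$\mathbb E_\rho\,e^{\lambda N(W)}\le\exp(e^\lambda|W|),\qquad\lambda\ge0 .\tag{5}$$

Let $\mathbb P^{U,u}_\sigma$ be the record law for the generator $\mathcal L_U+u\mathcal N_U$ and the initial state $\sigma$ on $\mathcal A_U$. For a cube $B$, let $\mu_{B,\tau}$ be this law on $[0,\tau]$ with $u=\kappa$ and $\sigma$ maximally mixed.

**Lemma 7 (Comparison).** *Consider any boundary condition (2) for a finite set $U$, and let $\sigma$ be the restriction of $\rho$ to $\mathcal A_U$. As measures on the records in $[0,t]$,*
$$\mathbb P_\rho\le e^{\kappa|\partial U|t}\,\mathbb P_\sigma^{U,\eta+\kappa}.$$
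*If $U=\Lambda$, Hypothesis 1 holds and $0<\delta\le\eta+\eta_0$, then also*
$$\mathbb P_\rho\ge e^{-(\delta+\kappa/\delta)|\partial\Lambda|t}\,\mathbb P_\sigma^{\Lambda,\eta-\delta}.$$

*Proof.* Let $0\le a\in\mathcal A_U$, identified with $a\otimes\mathbf 1$. The map $\mathcal D_z$ averages at most $d^{2q}$ conjugations, one of which is the identity. So we have the pinching inequality $a\le d^{2q}\mathcal D_z(a)$. Also, $\mathcal D_z(a)$ commutes with every $Y\in\mathfrak B^{\otimes(X_z\cap U)}\otimes\mathcal A_{\rm env}$. For such $Y$,
$$Y^*aY\le d^{2q}\,Y^*\mathcal D_z(a)Y\le d^{2q}\|Y\|^2\,\mathcal D_z(a).$$
The operator $G$ belonging to $\mathcal K_z$ has norm at most $3/2$. For every $\varepsilon>0$,
$$\pm(G^*a+aG)\le\varepsilon\,G^*aG+\varepsilon^{-1}a .$$
Take $\varepsilon=1$ for an upper bound and $\varepsilon=\delta/\kappa$ for a lower bound. This gives
$$-\delta\,\mathcal D_z(a)-\frac\kappa\delta\,a\;\le\;\mathcal K_z(a)\;\le\;\kappa\,\mathcal D_z(a).\tag{6}$$

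Since $\mathcal L_{\rm env}(a)=0$, it follows that $\mathcal M_-(a)\le\mathcal G_\infty(a)\le\mathcal M_+(a)$, where
$$\mathcal M_+=\mathcal L_U-\mathcal J_U+(\eta+\kappa)\mathcal N_U+\kappa|\partial U|,$$
$$\mathcal M_-=\mathcal L_U-\mathcal J_U+(\eta-\delta)\mathcal N_U-(\delta+\kappa/\delta)|\partial U| .$$
The map $\mathcal M_+$ generates a positive semigroup on $\mathcal A_U$. Under the additional assumptions so does $\mathcal M_-$, because $\eta-\delta\ge-\eta_0$. Differentiating $e^{u\mathcal G_\infty}e^{(t-u)\mathcal M_\pm}(a)$ in $u$ now gives
$$e^{t\mathcal M_-}(a)\le e^{t\mathcal G_\infty}(a)\le e^{t\mathcal M_+}(a).$$
The recorded maps $\mathcal J_z$ are positive and preserve $\mathcal A_U$. We may therefore apply these inequalities to the factors of (3), from right to left. ∎

A *cell* is a translate of $B\times[0,\tau)$, where $B=\Lambda_\ell$. Its record consists of the clicks, during its time interval, of the recorded channels contained in its cube. A *grid* is the product of a family of separated cubes with a family of disjoint time intervals of length $\tau$. Put
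$$c_{\ell,\tau}=|B|\log d+\kappa|\partial B|\tau .$$

**Lemma 8 (Decoupling).** *For every boundary condition on $\Lambda$ and every initial state, the joint law of the cell records of a grid is at most $\bigotimes_{\rm cells}\big(e^{c_{\ell,\tau}}\mu_{B,\tau}\big)$.*

*Proof.* Let $U$ be the union of the cubes, and regard everything else as its environment. The boundary terms of $\Lambda$ do not act on $U$. So the whole system is a boundary condition for $U$, with $\eta=0$ and $\mathcal K_z=\mathcal L_z$.

No channel meets two of the cubes. Hence $\mathcal L_U+\kappa\mathcal N_U$ is a sum of generators on disjoint cubes. Also, every state on $\mathcal A_U$ is at most $d^{|U|}$ times the maximally mixed one. Lemma 7 thus proves the claim for one time interval, uniformly in the state at its start. For several intervals, condition successively on the past. ∎

**Lemma 9 (Strength of the Noise).** *Assume Hypothesis 1 and let $0<\alpha<1$. There is a constant $C_\alpha$ such that every law $Q$ of a record in $\Lambda\times[0,t]$ satisfies*
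$$\mathrm{Ent}(Q|\mathbb P)\le\alpha^{-1}\mathrm{Ent}(Q|\mu_{\Lambda,t})+C_\alpha|\partial\Lambda|t .$$

*Proof.* Put $\delta=(\eta+\eta_0)/2$. By the Dyson expansion, the dynamics $\mathcal L_\Lambda+u\mathcal N_\Lambda$ is obtained by running $\mathcal L_\Lambda-\eta_0\mathcal N_\Lambda$ and applying each $\mathcal D_z$ at the times of an independent Poisson clock of rate $u+\eta_0$. Given the clocks, the law of the record does not depend on $u$.

The clock rates for $u=\eta-\delta$ and $u=\kappa$ are $\delta$ and $\delta'=\kappa+\eta_0$. If the clocks ring $\nu$ times in total, their likelihood ratio is
$$(\delta'/\delta)^{\nu}e^{-(\delta'-\delta)|\partial\Lambda|t}.$$
Each fixed moment of this ratio is $e^{O(|\partial\Lambda|t)}$. Apply Hölder's inequality and then the lower bound of Lemma 7. For bounded $f$ we obtain
$$\mu_{\Lambda,t}(e^{\alpha f})\le\mathbb P(e^f)^\alpha\,e^{\alpha C_\alpha|\partial\Lambda|t}.$$
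Consequently
$$\alpha\{Q(f)-\log\mathbb P(e^f)\}\le\mathrm{Ent}(Q|\mu_{\Lambda,t})+\alpha C_\alpha|\partial\Lambda|t .$$
Take the supremum over $f$. ∎

## Appendix B Proof of Theorem 1

We define $h$ by a formula that does not involve the boundary condition:
$$h(Q)=\sup_{\ell\ge1,\ \tau>0}\frac{\mathrm{Ent}(Q_{B,\tau}|\mu_{B,\tau})-c_{\ell,\tau}}{(\ell+r)^D\,\tau},\qquad B=\Lambda_\ell .\tag{7}$$
We will show that it is the limit in the theorem. Two elementary facts are needed.

*Compactness.* The level sets of $\mathrm{Ent}(\cdot|\mu_{B,\tau})$ are weakly compact in $L^1(\mu_{B,\tau})$, and hence sequentially compact, by the Dunford–Pettis theorem. By (5) and the entropy inequality, the number of clicks is uniformly integrable on each level set. So expectations of local observables of the cell are continuous there.

*Edge effects.* Each click enters $F(\xi-(x,u))$ only for a set of shifts $(x,u)$ of bounded measure. Therefore, discarding the shifts near the faces of a space-time box, or deleting the clicks beyond those faces, changes $VR(F)$ by at most
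$$C\big(|W|+N(W)\big),\tag{8}$$
where $W$ is a layer of bounded thickness around the faces. The same estimate compares $N(t)$ with $VR(F_0)$, where $F_0$ counts the clicks of the channels $(i,0)$ during $[0,1)$.

**Lemma 10 (Averaging).** *Consider a sequence with $n,t\to\infty$, with arbitrary boundary conditions and initial states. Let $Q'$ be laws of the corresponding records such that $\mathrm{Ent}(Q'|\mathbb P_\rho)/V\to a<\infty$. Then there is $Q\in\mathcal S$ with $h(Q)\le a$ such that, along a subsequence,*
$$Q'(R(F))\to Q(F)\ \text{ for all local }F,\qquad Q'(N(t))/V\to j(Q).$$

*Proof.* Fix $\ell$ and $\tau$. Call a position $(y,u)\in\mathbb Z^D\times\mathbb R$ admissible if $B+y$ lies at distance greater than $r$ from the complement of $\Lambda$ and $[u,u+\tau)\subset[0,t]$. The admissible positions have total measure $V'=V(1+o(1))$. Let $\bar Q^{\ell,\tau}$ be the average over these positions of the law of the cell record under $Q'$.

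The admissible positions in one coset of $(\ell+r)\mathbb Z^D\times\tau\mathbb Z$ form a grid. By Lemma 8 and superadditivity,
$$\mathrm{Ent}(Q'|\mathbb P_\rho)\ge\sum_{\rm cells}\big[\mathrm{Ent}(Q'_{\rm cell}|\mu_{B,\tau})-c_{\ell,\tau}\big].$$
Integrate over the cosets and use convexity:
$$(\ell+r)^D\tau\,\mathrm{Ent}(Q'|\mathbb P_\rho)\ge V'\big[\mathrm{Ent}(\bar Q^{\ell,\tau}|\mu_{B,\tau})-c_{\ell,\tau}\big].\tag{9}$$

By compactness and a diagonal argument, all the laws $\bar Q^{\ell,\ell}$ converge along one subsequence. Place a smaller cell anywhere inside a larger one. The corresponding marginal of the larger average differs from the smaller average by $o(1)$ in total variation, because the two sets of positions differ by measure $o(V)$. So the limits are consistent and shift invariant. They define $Q\in\mathcal S$, and $\bar Q^{\ell,\tau}\to Q_{B,\tau}$ for all $\ell,\tau$. Lower semicontinuity in (9) gives $h(Q)\le a$.

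Finally, given $F$, take a cell large enough to contain a translate of its window. By (8), $Q'(R(F))$ differs from the expectation of this translate of $F$ under $\bar Q^{\ell,\tau}$ by at most $C(|W|+Q'(N(W)))/V$, with $|W|=o(V)$. By (5) and the entropy inequality,
$$Q'(N(W))\le\lambda^{-1}\big(\mathrm{Ent}(Q'|\mathbb P_\rho)+e^\lambda|W|\big)$$
for every $\lambda>0$. Hence $Q'(N(W))=o(V)$. This proves both convergence statements. ∎

*Proof of Theorem 1.* **Part 1.** By Lemma 9 and (7),
$$\mathrm{Ent}(Q_{\Lambda,t}|\mathbb P)\le\alpha^{-1}\big[(n+r)^Dt\,h(Q)+c_{n,t}\big]+C_\alpha|\partial\Lambda|t .$$
Both $c_{n,t}$ and $|\partial\Lambda|t$ are $o(V)$. Letting $\alpha\uparrow1$ shows that the upper limit is at most $h(Q)$.

For the lower limit, apply (9) with $Q'=Q_{\Lambda,t}$. Then $\bar Q^{\ell,\tau}=Q_{B,\tau}$, so the lower limit is at least each quotient in (7).

Relative entropy is convex in its first argument, and for mixtures of two laws it is concave up to an error of $\log2$. Hence $h$ is affine. By (7), a level set of $h$ is a closed subset of a product of entropy level sets, so it is compact.

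Lemma 8 used only that the boundary terms act within distance $r$ of the complement of $\Lambda$. If both choices of $\mathfrak B$ are allowed, then (9) for either choice applies to the boundary conditions of the other. So both choices give the same $h$.

**Part 2.** Let $S=VR(F)$. The argument for $S=sN(t)$ is identical.

For the upper bound, take any boundary conditions and initial states, and put $dQ'=e^S\,d\mathbb P_\rho/\mathbb E_\rho e^S$. Since $|S|\le C(V+N(t))$, Jensen's inequality and (5) give
$$\mathrm{Ent}(Q'|\mathbb P_\rho)\le\log\mathbb E_\rho e^{2S}-2\log\mathbb E_\rho e^S\le CV .$$
We also have $\log\mathbb E_\rho e^S=Q'(S)-\mathrm{Ent}(Q'|\mathbb P_\rho)$. Pass to a subsequence that realises the upper limit and along which $\mathrm{Ent}(Q'|\mathbb P_\rho)/V$ converges. Lemma 10 gives $Q\in\mathcal S$ with
$$\limsup V^{-1}\log\mathbb E_\rho e^S\le Q(F)-h(Q).$$
Hypothesis 1 has not been used so far.

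For the lower bound, let $h(Q)<\infty$. The entropy inequality gives
$$\log\mathbb P(e^S)\ge Q_{\Lambda,t}(S)-\mathrm{Ent}(Q_{\Lambda,t}|\mathbb P).$$
By (8) and part 1, the right side is $V(Q(F)-h(Q)+o(1))$. The two bounds prove the joint limit and show that the supremum over $Q$ is attained. Taking $t\to\infty$ first gives the convergence of $\theta_\Lambda(s)/|\Lambda|$. ∎

## Appendix C Proofs of Theorems 2, 3 and 4

### C.1 Proof of Theorem 2

We treat $R(F)$. The proof for $N(t)/V$ is the same.

**Upper bound.** By Theorem 1, $I_F$ is convex and has compact level sets. Its Legendre transform is finite everywhere and bounds the upper limit of $V^{-1}\log\sup_\rho\mathbb E_\rho e^{V\lambda\cdot R(F)}$. The exponential Chebyshev bound [24, Theorem 4.5.3] gives the upper estimate for compact sets, with rate at least $I_F^{**}=I_F$. Finiteness of the transform gives exponential tightness, which extends the estimate to closed sets.

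**Lower bound.** Fix $Q$ with $h(Q)<\infty$ and $v=Q(F)\in O$. Choose $\varepsilon>0$ so that $O$ contains the ball of radius $4\varepsilon$ about $v$.

Divide time into periods, each consisting of a gap of length $1$ followed by a window of length $\tau$. There are $p=\lfloor t/(\tau+1)\rfloor$ complete periods. By Hypothesis 2 and compactness, there is $b_\Lambda>0$ such that $e^{\mathcal G_*}(\sigma)$ is at least $b_\Lambda$ times the maximally mixed state, for every state $\sigma$. Condition successively on the earlier windows, averaging over the gaps. This shows that the joint law of the $p$ window records is at least $b_\Lambda^p\,\mathbb P^{\otimes p}$, with $\mathbb P$ taken on $[0,\tau]$.

Let $Y_i$ be the empirical average of $F$ computed from the $i$-th window alone, and let
$$A=\Big\{\Big|\frac1p\sum_{i=1}^pY_i-v\Big|<2\varepsilon\Big\}.$$
For large $n$ and $\tau$, the mean of $Y_i$ under $Q_{\Lambda,\tau}$ is within $\varepsilon$ of $v$. So $Q_{\Lambda,\tau}^{\otimes p}(A)\to1$ as $p\to\infty$. The standard inequality $\log P(A)\ge-(\mathrm{Ent}(P'|P)+\log2)/P'(A)$ now gives
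$$\liminf_{t\to\infty}\frac1V\log\inf_\rho\mathbb P_\rho(A)\ge-\frac{\mathrm{Ent}(Q_{\Lambda,\tau}|\mathbb P)-\log b_\Lambda}{|\Lambda|(\tau+1)} .\tag{10}$$

Let $W$ consist of all recorded channels at the times within a bounded distance of a gap or of the final incomplete period. For $t\ge\tau^2$ we have $|W|\le CV/\tau$. By (8), on $A$,
$$|R(F)-v|\le2\varepsilon+C/\tau+CN(W)/V .$$
For large $\tau$, the event $A\cap\{R(F)\notin O\}$ therefore forces $N(W)\ge\varepsilon V/C$. By (5) with $\lambda=\log\tau$, its probability is at most $\exp\{-V(\varepsilon C^{-1}\log\tau-C)\}$. For large $\tau$ this is negligible compared with (10).

So (10) also holds with $\{R(F)\in O\}$ in place of $A$. Let $\tau\to\infty$ and then $n\to\infty$. The term containing $b_\Lambda$ disappears in the first step, and Theorem 1 gives the lower bound $-h(Q)$. Optimise over $Q$. ∎

### C.2 Proof of Theorem 3

Put $t=kw/|\Lambda|$, so that $V=kw$. Almost surely,
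$$\{N(t)/V<1/w\}\subset\{T(k)\ge t\}\subset\{N(t)/V\le1/w\},$$
$$\{T(k)\le t\}=\{N(t)/V\ge1/w\}.$$

The functions $I$ and $\theta$ are convex conjugates, and $\min I=-\theta(0)=0$. The probability of no click is at least $e^{-|\mathfrak A|V}$, so $I(0)\le|\mathfrak A|$. By convexity, the infima of $I$ over $\{j<1/w\}$ and $\{j\le1/w\}$ agree. The infima over $\{j>1/w\}$ and $\{j\ge1/w\}$ agree unless $1/w$ is the right endpoint of the domain of $I$. That endpoint is $\lim_{s\to\infty}\theta(s)/s$.

Theorem 2 thus identifies the two exponents as $w\inf_{j\le1/w}I(j)$ and $w\inf_{j\ge1/w}I(j)$. By convex duality, these are the suprema of $s-w\theta(s)$ over $s\le0$ and $s\ge0$ respectively. ∎

### C.3 Proof of Theorem 4

Let $U$ be the union of the $m$ cubes, and let $0\le a\in\mathcal A_U$. Tilting multiplies a jump map by at most $\max(1,e^s)$. By the proof of (6), a channel in $\partial U$ contributes at most $\kappa_s\mathcal D_z(a)$ to $\mathcal G_s(a)$. A channel of $Z(\Lambda)$ disjoint from $U$ contributes $0$ or $(e^s-1)L_z^*L_za$, and both are at most $\kappa_sa$. The boundary terms of $\Lambda$ contribute nothing. Hence
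$$\mathcal G_s(a)\le\big(\mathcal L_U+(e^s-1)\mathcal J_U+\kappa_s\mathcal N_U+\kappa_sm_0\big)(a).$$

Compare the two semigroups as in Lemma 7. The one on the right factorises over the cubes, so
$$\mathbb E_\rho\,e^{sN(t)}\le e^{\kappa_sm_0t}M_B(s,t)^m .$$
Chernoff's inequality gives (4).

In the stated limit, $m|B|/|\Lambda|\to1$ and $m_0/|\Lambda|\to0$. Theorem 1, applied to $B$ with $\eta=\kappa_s$, gives $\log M_B(s,t)=|B|t(\theta(s)+o(1))$. Since $|\Lambda|t=kw$, the last assertion follows. ∎

## Appendix D Proofs of Theorem 5 and Corollary 6

### D.1 The Record of the Infinite System

A *cylinder function* is a real function $f$ of finitely many indicators of the form "channel $z$ clicks during $J$". Here $z$ has a counted type and $J\subset[0,\infty)$ is a bounded half-open interval. Cylinder functions form an algebra, which generates the $\sigma$-field on configurations without multiple points.

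Fix $f$. After refining, we may assume that its intervals belong to a partition $J_1,\dots,J_K$ of some $[0,\tau)$. Attach to each site $x$ a classical bit for every pair $(i,J_l)$ with $i\in\mathfrak A$. During $J_l$, let a jump of the channel $(i,x)$ also set this bit to $1$. This defines piecewise constant generators $\tilde{\mathcal L}_z$ on the enlarged sites. Each acts on $X_z$, annihilates $\mathbf 1$, and has completely bounded norm at most $4$.

Now $f$ is an observable of the bits. Let $X_f$ be the union of the supports of its channels. For finite $U\supset X_f$, solve
$$-\partial_ua^U(u)=\tilde{\mathcal L}_U\,a^U(u),\qquad a^U(\tau)=f .$$
Write $[\,\cdot\,]_0$ for evaluation with all bits equal to zero. With free boundaries, $\mathbb E_\rho f=\mathrm{tr}(\rho\,[a^U(0)]_0)$.

The next lemma is a dissipative Lieb–Robinson bound [22, 25]. We include the short proof of the form that we need.

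**Lemma 11 (Locality).** *There is $C_f$ such that $\|\tilde{\mathcal L}_z\,a^U(u)\|\le C_fe^{-|x|}$ for all channels $z=(i,x)$, all finite $U\supset X_f$ and all $u\in[0,\tau]$.*

*Proof.* Let $E_y$ be the normalised partial trace over the enlarged site $y$, and put $\delta_y=\|a^U-E_ya^U\|$. Suppose that a map $\Psi$ acts on $X_z$ and annihilates $\mathbf 1$. Then it vanishes on the range of $\prod_{y\in X_z}E_y$, so
$$\|\Psi a^U\|\le\|\Psi\|_{\rm cb}\sum_{y\in X_z}\delta_y .\tag{11}$$
The commutator $[\tilde{\mathcal L}_z,E_y]$ is such a map if $y\in X_z$, and is zero otherwise. The evolution is contractive, so Duhamel's formula for $a^U-E_ya^U$ gives
$$\delta_y(u)\le\delta_y(\tau)+8\int_u^\tau\sum_{z:\,y\in X_z}\ \sum_{y'\in X_z}\delta_{y'}(u')\,du' .$$
Gronwall's lemma bounds $\max_ye^{|y|}\delta_y(u)$ uniformly in $U$. Apply (11) with $\Psi=\tilde{\mathcal L}_z$. ∎

For $U\subset U'$, Duhamel's formula now gives
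$$\|a^{U'}(0)-a^U(0)\|\le\tau C_f\sum_{(i,x)\in\partial U}e^{-|x|}.\tag{12}$$
Hence $[a^U(0)]_0$ converges in norm to a quasi-local observable $\hat f$, which depends linearly on $f$.

Start the finite systems from the restrictions of a state $\omega$. By Lemma 8, their laws on a fixed cell eventually have densities at most $e^{c_{\ell,\tau}}$ with respect to $\mu_{B,\tau}$. They converge on cylinder functions, and therefore on all bounded functions of the cell. The limit is a law $\mathsf P_\omega$ with
$$\mathsf P_\omega(f)=\omega(\hat f),\qquad(\mathsf P_\omega)_{B,\tau}\le e^{c_{\ell,\tau}}\mu_{B,\tau}.\tag{13}$$

The Markov property passes to the limit, so the time shift of $\mathsf P_\omega$ by $u$ is $\mathsf P_{\omega\circ\mathcal T_u}$. If $\omega$ is stationary and translation invariant, $\mathsf P_\omega$ thus extends uniquely to an element of $\mathcal S$. The uniform density bound also lets mean counts pass to the limit. This gives $j(\mathsf P_\omega)=\sum_{i\in\mathfrak A}\omega(L_i^*L_i)$.

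### D.2 Proof of Theorem 5

If $Q=\mathsf P_\omega$, then (13) and (7) give $h(Q)\le0$, so $h(Q)=0$.

Conversely, let $h(Q)=0$. We claim that every cylinder function $f$ satisfies
$$Q(f)\le M:=\max\{\omega(\hat f):\omega\text{ translation invariant}\}.\tag{14}$$

**Step 1: one cube.** For $B=\Lambda_\ell$, let $f_B$ be the sum of the translates $f_x$ with $X_f+x\subset B$. Let $a_B(u)$ be the solution in $B$ with terminal value $f_B$. Summing Lemma 11 and (12) over the translates gives
$$\|\tilde{\mathcal L}_z\,a_B(u)\|\le C\ \text{ for all }z,\qquad\Big\|[a_B(0)]_0-\sum_x\hat f_x\Big\|\le C|\partial B| ,$$
with $C$ independent of $\ell$.

The top of the spectrum of $\sum_x\hat f_x$ is at most $|B|(M+o(1))$ as $\ell\to\infty$. Otherwise, spatial averages of maximising states would have a translation invariant limit point $\omega$ with $\omega(\hat f)>M$. Hence
$$[a_B(0)]_0\le|B|(M+o(1)).$$

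**Step 2: many cubes.** Choose $\lambda>0$ with $\lambda\|f_B\|\le1/2$. Consider $\Lambda$ with the generator $\mathcal G=\mathcal L_\Lambda+\kappa\mathcal N_\Lambda$, and take a maximal number of separated translates $B_1,\dots,B_m$ of $B$. Put
$$\Phi(u)=\prod_{l=1}^m\big(\mathbf 1+\lambda\,a_{B_l}(u)\big).$$
The factors have disjoint supports and are at least $\frac12$.

In $(\partial_u+\tilde{\mathcal G})\Phi$, the channels inside the cubes cancel the time derivative. A channel $z\in\partial B_l$ meets no other cube. It replaces the $l$-th factor by $\lambda\tilde{\mathcal L}_za_{B_l}$, so it contributes at most $2\lambda C\Phi$. All other terms annihilate $\Phi$. Therefore
$$(\partial_u+\tilde{\mathcal G})\Phi\le2\lambda Cm|\partial B|\,\Phi .$$
Integrate this inequality using positivity of the evolution, and apply Step 1. For every initial state,
$$\mathbb E_\rho\prod_{l=1}^m(1+\lambda f_{B_l})\le\exp\{\lambda m|B|(M+\varepsilon_\ell)\},\tag{15}$$
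where $\varepsilon_\ell\to0$ as $\ell\to\infty$, and $\varepsilon_\ell$ depends on neither $\lambda$ nor $\Lambda$.

**Step 3: entropy.** Iterate (15) over $p$ consecutive time intervals, so that $t=p\tau$. Since $Q$ is invariant, the entropy inequality gives
$$pm\,Q\big(\log(1+\lambda f_B)\big)\le\mathrm{Ent}(Q_{\Lambda,t}|\mu_{\Lambda,t})+pm\,\lambda|B|(M+\varepsilon_\ell).$$
Since $h(Q)=0$, (7) bounds the entropy by $c_{n,t}=o(V)$. For fixed $\ell$, the product $pm$ is of order $V$. Letting $n,p\to\infty$ yields
$$Q\big(\log(1+\lambda f_B)\big)\le\lambda|B|(M+\varepsilon_\ell).$$
Divide by $\lambda|B|$, let $\lambda\downarrow0$, and then let $\ell\to\infty$. This proves (14).

**Step 4: the state.** Let $f_1,\dots,f_l$ be cylinder functions, and apply (14) to all their linear combinations. By separation of compact convex sets in $\mathbb R^l$, some translation invariant $\omega$ has $\omega(\hat f_i)=Q(f_i)$ for all $i$. By weak* compactness, the set
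$$\mathcal C=\{\omega\text{ translation invariant}:\ \mathsf P_\omega(f)=Q(f)\text{ for all cylinder functions }f\}$$
is nonempty. It is also compact and convex.

Since $Q$ is invariant in time, the commuting continuous affine maps $\omega\mapsto\omega\circ\mathcal T_u$ preserve $\mathcal C$. The Markov–Kakutani theorem gives a common fixed point $\omega$, which is a stationary state. Both $Q$ and $\mathsf P_\omega$ are absolutely continuous with respect to $\mu_{B,\tau}$ on every cell, so neither has multiple points. Cylinder functions therefore determine them, and $Q=\mathsf P_\omega$. ∎

### D.3 Proof of Corollary 6

The functions $\theta$ and $I$ are convex conjugates, and the infimum defining $I$ is attained when it is finite. So the subdifferential of $\theta$ at $s$ is
$$\{j:sj-I(j)=\theta(s)\}=\{j(Q):Q\text{ maximises }sj-h\}.$$
Since $h$ and $j$ are affine, the maximisers with rate $\theta'(s+)$ form a nonempty compact face of $\mathcal S$. By the Krein–Milman theorem this face has an extreme point, which is extreme in $\mathcal S$ and hence ergodic. The same holds for $\theta'(s-)$.

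At $s=0$ the maximisers are the zeros of $h$, so Theorem 5 gives $\theta'(0\pm)=j_\pm$. Finally, $s-w\theta(s)\le0$ for all $s$ exactly when $1/w$ lies in the subdifferential of $\theta$ at $0$. ∎
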